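\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openprob}[theorem]{Open Problem}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Hhillr}{H^{\mathsf{rHILL}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Leakage Chain Rule\\
for Classical Sources with Quantum Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
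\maketitle

\begin{abstract}
Chen, Chung, Lai, Vadhan and Wu proved that if a classical source has relaxed-HILL pseudoentropy $k$ given classical side information, then it retains pseudoentropy $k-\ell$ after $\ell$ qubits are leaked, at a cost in circuit size that is polynomial in $2^\ell$ and the inverse error. We give a short proof of (1) this Leakage Chain Rule and (2) the Leakage Simulation Lemma for classical-quantum states on which it rests. The proof covers distinguishers with classical or quantum advice. Our simulator runs each distinguisher in a hardwired list \emph{once}, on a random test state, and takes a projected gradient step if it accepts. The analysis expands one squared Euclidean distance. It never estimates a distinguisher to any accuracy, and it uses no min-max theorem, multiplicative weights, concentration bound, net, or randomized rounding.
\end{abstract}

\section{Introduction}

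A secret that looks unpredictable to efficient observers should still look so after a few bits of information about it escape. The Leakage Chain Rule for pseudoentropy~\cite{DP08,RTTV08} makes this precise, and it is a basic tool of leakage-resilient cryptography. Chen, Chung, Lai, Vadhan and Wu~\cite{CCLVW17} extended it to leakage that consists of qubits. In this work we give a simpler proof of their theorem. We first state the result, and then describe the proof and its relation to earlier ones.

\subsection{Leakage Chain Rule}

A source $X$ has \emph{relaxed-HILL pseudoentropy} at least $k$ given $Z$, written $\Hhillr(X|Z)\ge k$, if small quantum circuits cannot tell $(X,Z)$ from some pair whose conditional min-entropy is at least $k$.

\begin{theorem}[{Quantum Leakage Chain Rule~\cite[Theorem~1.1]{CCLVW17}; informal}]\label{thm:intro}
Suppose that $X$ and $Z$ are classical and that $B$ has $\ell=O(\log\kappa)$ qubits, for a security parameter $\kappa$. If $\Hhillr(X|Z)\ge k$, then $\Hhillr(X|Z,B)\ge k-\ell$.
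\end{theorem}

The formal version, Theorem~\ref{thm:chain}, holds for every $\ell$, with a loss in circuit size polynomial in $2^\ell$ and the inverse error. Nearly all the work lies in the \emph{Leakage Simulation Lemma} (Theorem~\ref{thm:sim}): for classical $X$ and short quantum $B$, some small circuit $C$ makes $(X,C(X))$ indistinguishable from $(X,B)$. We prove this lemma too, so its other uses, such as the stream cipher of~\cite{CCLVW17}, can rely on the new proof.

We do not treat quantum $X$ or $Z$. For a different notion, unpredictability entropy, Avidan and Arnon~\cite{AA25} have a chain rule that allows quantum $Z$.

\subsection{Main Techniques}

\paragraph{The earlier proofs.}
Once its classical input $x$ is fixed, a distinguisher acts on $B$ through a $2^\ell\times2^\ell$ matrix $\Pi_x$. A simulator can run the distinguisher, but it is not given this matrix. Both proofs in~\cite{CCLVW17} therefore learn $\Pi_x$ by tomography, to high accuracy and with high probability.

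The boosting proof~\cite[Section~6.2]{CCLVW17} feeds the estimates to the matrix multiplicative weights method. There, the next distinguisher depends on the earlier estimates, yet it must be hardwired. The estimates are thus made reproducible by a random shift and rounding, and a good shift is fixed by averaging. The min-max proof~\cite[Appendix~B]{CCLVW17} combines tomography with a quantum nonuniform min-max theorem, proved by multiplicative weights with relative-entropy projections, and with a sampling lemma, proved by a net over measurements.

\paragraph{One run per distinguisher.}
We observe that the estimates need to be neither accurate nor reproducible. It is enough that they point the right way on average. Let $d=2^\ell$, take a random signed Pauli matrix $P\ne\pm I$, and run the distinguisher once on the state $(I+P)/d$, obtaining a bit $a$. The mean of $aP$ is a positive multiple of the traceless part of $\Pi_x$. Our simulator stores a density matrix $S$ as a table of numbers and updates it by
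\[
S\;\leftarrow\;\text{the density matrix nearest to } S\pm\eta\, aP .
\]
Different executions may end with very different matrices $S$. This does no harm, because a distinguisher receives only one copy of the output state and so sees only the \emph{mean} of $S$. We choose each new distinguisher against that mean, which gives a single list to hardwire. By linearity, its advantage against the mean is, up to a fixed factor, the cross term in the \emph{expected} squared distance from $S$ to the true leakage. So that distance drops at every step, and the list is short.

The only algorithms we cite are diagonalization of an explicitly given matrix and preparation of an explicitly given pure state. The proofs in~\cite{CCLVW17} need such numerical routines as well.

\paragraph{Sources of the ideas.}
Boosting with a squared-distance potential was used for classical simulation by Trevisan, Tulsiani and Vadhan~\cite{TTV09} and by Jetchev and Pietrzak~\cite{JP14}. Sk\'orski~\cite{Sko16a,Sko16b} repaired the boosting argument of~\cite{JP14} and treated simulation as subgradient descent; his is the closest classical approach. Our calculation is the textbook analysis of projected stochastic gradient descent~\cite{Zin03,NJLS09}, and estimating a gradient from one random evaluation is familiar from bandit optimization~\cite{FKM05}. Gradient methods on density matrices appear in online learning and estimation of quantum states~\cite{ACHKN18,YFT19,BL26}. Unbiased linear estimators followed by a projection are standard in tomography of states and measurements~\cite{GKKT20,ZRK25}. We deduce the chain rule from simulation as in~\cite{JP14,CCLVW17}. Our contribution is to place the noisy descent inside the simulator and to boost against its mean, which removes both the tomography and its derandomization.

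\section{Preliminaries}

\subsection{Quantum Information}

\paragraph{Quantum states.}
The $d\times d$ Hermitian matrices form a real Euclidean space with inner product $\ip{A}{B}=\Tr(AB)$ and norm $\|A\|=\sqrt{\ip AA}$. We write $A\le B$ if $B-A$ is positive semidefinite. A \emph{state}, or density matrix, is a matrix $\rho\ge0$ of trace one; note that $\rho\le I$. The trace distance of two states $\rho,\sigma$ bounds the advantage of any test in telling them apart, and by Cauchy--Schwarz it is at most $\frac{\sqrt d}{2}\|\rho-\sigma\|$. A \emph{cq-state} has the form $\rho_{XB}=\sum_xp_x\ketbra{x}\otimes\rho^x$, for a distribution $p$ and states $\rho^x$. A \emph{ccq-state} has two classical registers.

For $d=2^\ell$, the \emph{Pauli matrices} are the $d^2$ tensor products of $\ell$ factors, each of which is the identity or one of the three one-qubit Pauli operators. They form an orthogonal basis of the Hermitian matrices. Each of them squares to $I$, and so has squared norm $d$. All but $I$ are traceless.

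\paragraph{Quantum circuits and distinguishers.}
The size of a circuit is its number of gates from a fixed finite universal set, which we take to contain the Hadamard, $\pi/8$ and CNOT gates.\footnote{For another universal set, approximate these three gates in the finished circuits by the Solovay--Kitaev theorem~\cite{NC00,BG21}. After $\delta$ is rescaled by a constant, Theorems~\ref{thm:sim} and~\ref{thm:chain} hold with an extra polylogarithmic factor in the size.}
Circuits can then toss coins, compute classically and measure in mid-computation with constant overhead. In the model with \emph{classical advice}, all ancillas start in $\ket0$. With \emph{quantum advice}, they may start in any state that does not depend on the input. Fix either model for all circuits in the paper, simulators included.

A \emph{distinguisher} is a circuit with one output bit. Two states are \emph{$(s,\eps)$-indistinguishable} if the probabilities with which they are accepted differ by at most $\eps$ for every distinguisher of size at most $s$. If a distinguisher $D$ takes a string $x$ and an $\ell$-qubit state $\tau$, there are matrices $0\le\Pi_x\le I$ with
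\[
\Pr[D(x,\tau)=1]=\ip{\Pi_x}{\tau}.
\]

\subsection{Min-Entropy and Pseudoentropy}

\begin{definition}[Conditional min-entropy~\cite{Ren05}]
We have $\Hmin(X|Z)_\omega\ge k$ if $\omega_{XZ}\le2^{-k}I_X\otimes\zeta_Z$ for some state $\zeta_Z$.
\end{definition}

\begin{definition}[Relaxed-HILL pseudoentropy~\cite{CCLVW17}]
We have $\Hhillr_{s,\eps}(X|Z)_\rho\ge k$ if $\rho_{XZ}$ is $(s,\eps)$-indistinguishable from some state $\omega_{XZ}$ with $\Hmin(X|Z)_\omega\ge k$.
\end{definition}

\subsection{The Nearest Density Matrix}

For Hermitian $M$, let $\pi(M)$ be the density matrix that minimizes the distance $\|M-\pi(M)\|$. Like the Euclidean projection onto any closed convex set, $\pi$ does not increase distances:
\begin{equation}\label{eq:contract}
\|\pi(M)-\pi(M')\|\le\|M-M'\|.
\end{equation}
One computes $\pi(M)$ by diagonalizing $M$, then shifting the eigenvalues and cutting them off at zero~\cite{SGS12}. We record this in the following routine lemma, whose proof is in Appendix~\ref{app:numerics}.

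\begin{lemma}\label{lem:numerics}
Let $d=2^\ell$ and $0<\gamma<1$. There are circuits of size $\poly(d,r,1/\gamma)$ that, given the entries of a $d\times d$ Hermitian matrix $M$ with $r$-bit rational real and imaginary parts, output
\begin{enumerate}
\item[(a)] a Hermitian matrix $\tilde S$ with $O(\log(d/\gamma))$-bit entries and $\|\tilde S-\pi(M)\|\le\gamma$;
\item[(b)] an $\ell$-qubit register whose state is within trace distance $\gamma$ of $\pi(M)$.
\end{enumerate}
\end{lemma}

\section{Computational Leakage Chain Rule}

We state the simulation lemma first, derive the chain rule from it in Section~\ref{sec:chain}, and prove it in Section~\ref{sec:sim}. The implied constants and polynomials depend only on the gate set.

\begin{theorem}[Leakage Simulation Lemma]\label{thm:sim}
Let $\rho_{XB}=\sum_{x\in\zo^n}p_x\ketbra x\otimes\rho^x$ be a cq-state in which $B$ has $\ell\ge1$ qubits. For all $s\ge1$ and $0<\delta<1$, there is a quantum circuit $C$ of size
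\[
O(2^{5\ell}s/\delta^2)+\poly(2^\ell,1/\delta)
\]
such that $\sum_xp_x\ketbra x\otimes C(x)$ is $(s,\delta)$-indistinguishable from $\rho_{XB}$.
\end{theorem}

\subsection{Leakage Chain Rule}\label{sec:chain}

\begin{theorem}\label{thm:chain}
For all $\ell,s'\ge1$ and $0<\delta<1$, there is an $s=O(2^{5\ell}s'/\delta^2)+\poly(2^\ell,1/\delta)$ with the following property. For every ccq-state $\rho_{XZB}$ in which $B$ has $\ell$ qubits, every $k$ and every $\eps\ge0$,
\[
\Hhillr_{s,\eps}(X|Z)_\rho\ge k
\quad\Longrightarrow\quad
\Hhillr_{s',\,\eps+\delta}(X|Z,B)_\rho\ge k-\ell .
\]
\end{theorem}

Taking $\delta=\eps$ gives the formal statement in~\cite[Section~6.1]{CCLVW17}.

\begin{proof}
Let $C$ be the simulator of Theorem~\ref{thm:sim} for size $s'$ and error $\delta$, with $(X,Z)$ as the classical part. Let $\cN$ be the circuit that measures those positions of $XZ$ that $C$ reads, runs $C$ on a copy of the outcome $u$, and appends the result as $B$. Thus
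\[
\cN(\omega)=\sum_u E_u\,\omega\,E_u\otimes C(u),
\]
where $E_u$ is the projector for outcome $u$. The size of $\cN$ is linear in that of $C$, so we can choose $s$ of the stated form that is at least $s'$ plus the size of $\cN$.

By hypothesis, $\rho_{XZ}$ is $(s,\eps)$-indistinguishable from a state $\omega\le2^{-k}I_X\otimes\zeta_Z$. Hence $\cN(\rho_{XZ})$ and $\cN(\omega)$ are $(s',\eps)$-indistinguishable. Also $\rho_{XZB}$ and $\cN(\rho_{XZ})$ are $(s',\delta)$-indistinguishable by the choice of $C$. So $\rho_{XZB}$ and $\cN(\omega)$ are $(s',\eps+\delta)$-indistinguishable. Finally, $C(u)\le I_B$ gives
\[
\cN(\omega)\;\le\;2^{-k}\sum_uE_u(I_X\otimes\zeta_Z)E_u\otimes I_B
\;=\;2^{-(k-\ell)}\,I_X\otimes\Bigl(\zeta'_Z\otimes\frac{I_B}{2^\ell}\Bigr),
\]
where $\zeta'_Z$ is the state $\zeta_Z$ after the measurement. Therefore $\Hmin(X|Z,B)_{\cN(\omega)}\ge k-\ell$.
\end{proof}

\subsection{Leakage Simulation Lemma by Stochastic Gradient Descent}\label{sec:sim}

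Decreasing $\delta$ by at most a factor of two, we may assume that $1/\delta$ is an integer. Set
\[
d=2^\ell,\qquad\alpha=\delta/2,\qquad\eta=\alpha/d^3,\qquad T=d^5/\alpha^2 .
\]
A \emph{probe} is a random matrix $P$ drawn as follows. Choose one of the $d^2$ Pauli matrices $Q$ uniformly. Put $P=0$ if $Q=I$, and otherwise put $P=\pm Q$ with a uniform sign. Then $\E P=0$ and $\|P\|^2\le d$, and $(I+P)/d$ is a state.

\begin{claim}\label{claim:probe}
Let $D$ be a distinguisher with matrices $\Pi_x$, and fix $x$. Draw a probe $P$, and let $a\in\zo$ be the result of running $D$ on $(x,(I+P)/d)$. Then every traceless Hermitian $\Delta$ satisfies
\[
\E\ip{aP}{\Delta}=\ip{\Pi_x}{\Delta}/d^2 .
\]
\end{claim}

\begin{proof}
We have $\E[a\mid P]=(\Tr\,\Pi_x+\ip{\Pi_x}{P})/d$. The first term contributes nothing, as $\E P=0$. So
\[
\E\ip{aP}{\Delta}
=\frac1d\,\E\bigl[\ip{\Pi_x}{P}\ip{P}{\Delta}\bigr]
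=\frac1{d^3}\sum_Q\ip{\Pi_x}{Q}\ip{Q}{\Delta}
=\frac{\ip{\Pi_x}{\Delta}}{d^2}.
\]
The sum may include $Q=I$ because $\ip I\Delta=0$. The last step is Parseval's identity for the orthonormal basis $\{Q/\sqrt d\}$.
\end{proof}

The simulator is specified by a list of distinguishers with signs. We first describe it with exact arithmetic.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Procedure 1}\\[2pt]
\textbf{Hardwired:} distinguishers $D_1,\dots,D_t$ of size at most $s$, and signs $b_1,\dots,b_t\in\{\pm1\}$.\\
\textbf{Input:} $x\in\zo^n$.
\begin{enumerate}
\item Let $S_0=I/d$, stored as a classical table.
\item For $i=1,\dots,t$:
  \begin{enumerate}
  \item Draw a fresh probe $P_i$. Run $D_i$ once on $(x,(I+P_i)/d)$, obtaining a bit $a_i$.
  \item Let $S_i=\pi(S_{i-1}+\eta\,b_ia_iP_i)$.
  \end{enumerate}
\item Output $\ell$ qubits in the state $S_t$, and discard everything else.
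\end{enumerate}
\end{minipage}}
\end{center}

The matrix $S_t$ is random, and the state output on input $x$ is its mean $\sigma^x_t=\E[S_t\mid X=x]$.

\begin{claim}\label{claim:boost}
For some list of length $t\le T$, the state $\sum_xp_x\ketbra x\otimes\sigma_t^x$ is $(s,\alpha)$-indistinguishable from $\rho_{XB}$.
\end{claim}

\begin{proof}
We start from the empty list and track the potential
\[
\Phi_t=\E\,\|\rho^X-S_t\|^2\;\ge\;0,
\]
where the expectation is over $X\sim p$ and the execution of the procedure on $X$. Since $\|\rho^x-I/d\|^2=\|\rho^x\|^2-1/d$, we have $\Phi_0\le1$.

Suppose that the current list, of length $t$, fails. Then there are a distinguisher $D$ of size at most $s$, with matrices $\Pi_x$, and a sign $b$ such that
\begin{equation}\label{eq:advantage}
b\;\E\ip{\Pi_X}{\rho^X-S_t}\;=\;b\sum_xp_x\ip{\Pi_x}{\rho^x-\sigma^x_t}\;>\;\alpha .
\end{equation}
Append $(D,b)$ to the list. This does not change the first $t$ rounds. Condition on $X=x$ and on those rounds, so that $\Delta=\rho^x-S_t$ is a fixed traceless matrix. The new round uses fresh coins and ancillas, so its pair $(P,a)$ is distributed as in Claim~\ref{claim:probe}. By~\eqref{eq:contract} and $\pi(\rho^x)=\rho^x$, the expectation over this round satisfies
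\[
\E\,\|\rho^x-S_{t+1}\|^2
\;\le\;\E\,\|\Delta-\eta\,baP\|^2
\;\le\;\|\Delta\|^2-\frac{2\eta}{d^2}\,b\ip{\Pi_x}{\Delta}+\eta^2d .
\]
Averaging over $X$ and the first $t$ rounds, and using~\eqref{eq:advantage}, we get
\[
\Phi_{t+1}\;\le\;\Phi_t-\frac{2\eta\alpha}{d^2}+\eta^2d\;=\;\Phi_t-\frac1T .
\]
So the list can be extended at most $T$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Take the list from Claim~\ref{claim:boost}, and let $\gamma=\alpha/(dT)$. The circuit $C$ follows Procedure~1. It performs Step~2(b) by Lemma~\ref{lem:numerics}(a), obtaining matrices $\tilde S_i$ in place of $S_i$, and it performs Step~3 by applying Lemma~\ref{lem:numerics}(b) to $\tilde S_t$.

Step~2(a) is implemented exactly. Each $D_i$ gets its own ancillas (including its advice state, if any) and its own copy of the $O(s)$ bits of $x$ that it touches. For $P\ne0$, the state $(I+P)/d$ is the uniform mixture of the vectors of eigenvalue $+1$ in a product eigenbasis of $P$. It is prepared from random bits with one parity constraint, followed by one-qubit Clifford gates. For $P=0$ it is a uniformly random string. There are at most $T=4\cdot2^{5\ell}/\delta^2$ rounds, each of size $O(s)+\poly(d,1/\delta)$, so $C$ has the stated size.

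The pairs $(P_i,a_i)$ do not depend on the stored matrices, so we may compare $C$ with Procedure~1 on the same pairs. By~\eqref{eq:contract} and induction, $\|\tilde S_i-S_i\|\le i\gamma$, and hence $\|\pi(\tilde S_t)-S_t\|\le T\gamma$. Averaging over the pairs, $C(x)$ is within trace distance $\gamma+\frac{\sqrt d}2T\gamma\le\alpha$ of $\sigma^x_t$ for every $x$. With Claim~\ref{claim:boost}, the advantage of any distinguisher of size at most $s$ is at most $2\alpha=\delta$.
\end{proof}

We have not tried to optimize the exponent of $2^\ell$. For classical leakage, Chen, Chung and Liao~\cite{CCL18} obtain a simulator of complexity $\tilde O(2^\ell/\delta^2)$ relative to the distinguishers.

\begin{openprob}
What is the infimum of the constants $c$ for which $\tilde O(2^{c\ell}/\delta^2)$ runs of distinguishers suffice in Theorem~\ref{thm:sim}?
\end{openprob}

\begin{thebibliography}{CCLVW17}
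\small

\bibitem[AA25]{AA25}
N.~Avidan and R.~Arnon. Quantum computational unpredictability entropy and quantum leakage resilience. arXiv:2505.13710, 2025.

\bibitem[ACHKN18]{ACHKN18}
S.~Aaronson, X.~Chen, E.~Hazan, S.~Kale, and A.~Nayak. Online learning of quantum states. In \emph{NeurIPS}, 2018. arXiv:1802.09025.

\bibitem[BG21]{BG21}
A.~Bouland and T.~Giurgica-Tiron. Efficient universal quantum compilation: An inverse-free Solovay--Kitaev algorithm. arXiv:2112.02040, 2021.

\bibitem[BL26]{BL26}
A.~Bansal and J.~Liu. Online learning of quantum states under structure. arXiv:2608.05740, 2026.

\bibitem[CCL18]{CCL18}
Y.-H.~Chen, K.-M.~Chung, and J.-J.~Liao. On the complexity of simulating auxiliary input. In \emph{EUROCRYPT}, 2018.

\bibitem[CCLVW17]{CCLVW17}
Y.-H.~Chen, K.-M.~Chung, C.-Y.~Lai, S.~P.~Vadhan, and X.~Wu. Computational notions of quantum min-entropy. arXiv:1704.07309, 2017.

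\bibitem[DP08]{DP08}
S.~Dziembowski and K.~Pietrzak. Leakage-resilient cryptography. In \emph{FOCS}, 2008.

\bibitem[FH60]{FH60}
G.~E.~Forsythe and P.~Henrici. The cyclic Jacobi method for computing the principal values of a complex matrix. \emph{Trans.\ Amer.\ Math.\ Soc.}, 94:1--23, 1960.

\bibitem[FKM05]{FKM05}
A.~D.~Flaxman, A.~T.~Kalai, and H.~B.~McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem[GKKT20]{GKKT20}
M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng, and J.~A.~Tropp. Fast state tomography with optimal error bounds. \emph{J.\ Phys.\ A}, 53:204001, 2020. arXiv:1809.11162.

\bibitem[GV13]{GV13}
G.~H.~Golub and C.~F.~Van Loan. \emph{Matrix Computations}. Johns Hopkins University Press, 4th edition, 2013.

\bibitem[JP14]{JP14}
D.~Jetchev and K.~Pietrzak. How to fake auxiliary input. In \emph{TCC}, 2014.

\bibitem[NC00]{NC00}
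M.~A.~Nielsen and I.~L.~Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.

\bibitem[NJLS09]{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J.\ Optim.}, 19(4):1574--1609, 2009.

\bibitem[Ren05]{Ren05}
R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.

\bibitem[RTTV08]{RTTV08}
O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Dense subsets of pseudorandom sets. In \emph{FOCS}, 2008.

\bibitem[SBM06]{SBM06}
V.~V.~Shende, S.~S.~Bullock, and I.~L.~Markov. Synthesis of quantum-logic circuits. \emph{IEEE Trans.\ Computer-Aided Design}, 25(6):1000--1010, 2006. arXiv:quant-ph/0406176.

\bibitem[SGS12]{SGS12}
J.~A.~Smolin, J.~M.~Gambetta, and G.~Smith. Efficient method for computing the maximum-likelihood quantum state from measurements with additive Gaussian noise. \emph{Phys.\ Rev.\ Lett.}, 108:070502, 2012.

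\bibitem[Sk\'o16a]{Sko16a}
M.~Sk\'orski. Simulating auxiliary inputs, revisited. In \emph{TCC}, 2016. arXiv:1503.00484.

\bibitem[Sk\'o16b]{Sko16b}
M.~Sk\'orski. A subgradient algorithm for computational distances and applications to cryptography. Cryptology ePrint Archive, Paper 2016/158.

\bibitem[TTV09]{TTV09}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem[YFT19]{YFT19}
A.~Youssry, C.~Ferrie, and M.~Tomamichel. Efficient online quantum state estimation using a matrix-exponentiated gradient method. \emph{New J.\ Phys.}, 21:033006, 2019. arXiv:1807.01852.

\bibitem[Zin03]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\bibitem[ZRK25]{ZRK25}
L.~Zambrano, S.~Ramos-Calderer, and R.~Kueng. Fast quantum measurement tomography with optimal error bounds. arXiv:2507.04500, 2025.

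\end{thebibliography}

\appendix

\section{Computing the Nearest Density Matrix}\label{app:numerics}

Lemma~\ref{lem:numerics} follows from two standard facts. In both, $0<\beta<1$.

\begin{fact}[{Diagonalization, e.g.\ by Jacobi's method~\cite[Section~8.5]{GV13},~\cite{FH60}}]\label{fact:diag}
Given a $d\times d$ Hermitian matrix $M$ with $r$-bit rational entries, a deterministic algorithm finds, in time $\poly(d,r,1/\beta)$, rational numbers $\lambda_1,\dots,\lambda_d$ and vectors $v_1,\dots,v_d$ such that some orthonormal basis $u_1,\dots,u_d$ satisfies $\|M-\sum_j\lambda_ju_ju_j^\dagger\|\le\beta$ and $\|u_j-v_j\|\le\beta$ for all $j$.
\end{fact}

\begin{fact}[{State preparation~\cite[Section~4]{SBM06}}]\label{fact:prep}
For $d=2^\ell$, there is a quantum circuit of size $\poly(d,r,1/\beta)$ that, given a nonzero $v\in\mathbb C^d$ with $r$-bit rational entries, outputs a state within trace distance $\beta$ of the pure state $v/\|v\|$.
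\end{fact}

The circuit of~\cite{SBM06} is a fixed arrangement of $O(d)$ CNOT gates and one-qubit rotations, whose angles are elementary functions of the amplitudes. To take $v$ as an input, compute the angles classically to $O(\log(d/\beta))$ bits, and let each bit control one fixed rotation, approximated in the gate set~\cite{NC00}.

\begin{proof}[Proof of Lemma~\ref{lem:numerics}]
Apply Fact~\ref{fact:diag}, and let $M'=\sum_j\lambda_ju_ju_j^\dagger$. By sorting the $\lambda_j$, find the rational $\theta$ for which the numbers $q_j=\max\{\lambda_j-\theta,0\}$ sum to one. We check that the state $S=\sum_jq_ju_ju_j^\dagger$ equals $\pi(M')$. The matrix $M'-S$ is at most $\theta I$ and acts as $\theta$ on the support of $S$. So every state $\sigma$ has $\ip{M'-S}{\sigma-S}\le\theta-\theta=0$, which implies $\|M'-\sigma\|\ge\|M'-S\|$. Now~\eqref{eq:contract} gives $\|S-\pi(M)\|\le\beta$.

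For (a), compute $\sum_jq_jv_jv_j^\dagger$, which is within $3\beta$ of $S$, and round it to a Hermitian matrix with $O(\log(d/\beta))$-bit entries at distance at most $\beta$. For (b), sample $j$ from $q$ up to statistical distance $\beta$, and apply Fact~\ref{fact:prep} to $v_j$. The output is within trace distance $O(\beta)$ of $S$, and so within $O(\sqrt d\,\beta)$ of $\pi(M)$. Taking $\beta$ to be a small constant multiple of $\gamma/d$ proves both parts.
\end{proof}

\end{document}
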